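\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}

\begin{document}
\title[Maxmin optimality of the proportional compensation scheme]{Asymptotic maxmin optimality of the proportional compensation scheme among anonymous monotone contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A manager divides a fixed budget between a large number of small producers with convex costs. He may announce any \emph{contest}: a sharing rule, subject to a mild regularity condition, under which an agent's reward is non-decreasing in his own output and non-increasing in the other outputs. A contest is judged by the expected total output in its worst mixed Nash equilibrium, under the worst division of a given aggregate cost function $\Phi$ between the agents. We prove that (i) for every $\Phi$, no anonymous contest asymptotically guarantees more than the \emph{proportional} scheme, even if it is designed with full knowledge of $\Phi$; (ii) anonymous contests that match this guarantee for all $\Phi$ are asymptotically proportional on profiles of small outputs in which a fixed positive fraction of the agents is idle; (iii) without anonymity, the best asymptotic price of anarchy, in the worst case over $\Phi$, is still $2$, that of the proportional scheme. In particular, the constant $\alpha^{1/\alpha}$, found by Rokhlin and Usov for the proportional scheme, is optimal among anonymous contests over industries with aggregate cost $cs^\alpha$.
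\end{abstract}

\maketitle

\section{Introduction} \label{sec:1}
A manager has an amount $M$ to pay $N$ producers (agents) and wants their total output to be as large as possible. Agent $i$ chooses an output $x_i$ and bears a convex cost $\varphi_i(x_i)$. Rokhlin and Usov \cite{RU} compared three ways of spending the money. The \emph{normative} scheme reimburses the costs of an optimal plan and yields the largest affordable output $s^*$. The \emph{linear piece rates} scheme posts the unit price that exhausts the budget and yields an output $\hat s$. The \emph{proportional} scheme pays
\begin{equation} \label{1.1}
M\frac{x_i}{x_1+\dots+x_N},
\end{equation}
and it is the only one of the three that can be run without information on the costs. For the costs $c_ix^\alpha$, $\alpha>1$, with no dominant producer, they proved that its equilibrium output is asymptotically equal to $\hat s=s^*/\alpha^{1/\alpha}$.

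This evaluates one rule, but does not say whether the manager should use it. He could raise the outputs in (\ref{1.1}) to a power, award prizes by rank, introduce quotas, or let an agent's pay depend on his rivals in some more elaborate way. The only upper bound given in \cite{RU} for a general contest is $s^*$. So, is the gap between $\hat s$ and $s^*$ a defect of the proportional scheme, or is it common to all contests?

We answer this question for a large number of small producers. By a contest we mean a budget feasible rule with the monotonicity property that is standard for contest success functions \cite{Ska}, and with enough regularity to have equilibria. We let the manager know the \emph{aggregate} cost function $\Phi$, and hence the supply curve of the industry. He only does not know how this curve is divided between the agents. Our main result (Theorem \ref{th:1}) states that for every $\Phi$ and every anonymous contest there are a division and a Nash equilibrium with expected output at most $\hat s+o(1)$. The proportional scheme guarantees $\hat s-o(1)$. Thus, one rule, which uses no information, solves the manager's maxmin problem for all $\Phi$ simultaneously. No essentially different anonymous contest does so: its rewards must be close to (\ref{1.1}) whenever the outputs are small and a fixed fraction of the agents is idle (Theorem \ref{th:2}). Finally, a contest that treats the agents unequally cannot improve on the worst ratio $s^*/\hat s=2$ (Theorem \ref{th:3}).

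The closest earlier result is due to Anagnostides et al.\ \cite{Ana}. In their model each agent either participates or not. They show that a marginal contribution rule, which for additive values is (\ref{1.1}), has price of anarchy $2+o(1)$ in large markets, and that no deterministic cost-oblivious rule has price of anarchy below $2$ with respect to pure equilibria. This lower bound needs no monotonicity. However, it concerns only the least favourable costs, and it says nothing about the output of rules whose equilibria are mixed, as is typical for rank-order contests. Our bounds cover mixed equilibria and divisible outputs, and for anonymous contests they hold for each supply curve separately. For mechanisms with cost reports the picture is different: in large markets with linear costs and known capacities the optimal ratio is $e/(e-1)$ \cite{AGN}.

Optimal contests for a designer who knows the costs are studied in \cite{FNS,FuWu,LLN}, and large contests in \cite{OS,Val}. The maxmin approach has been applied to the choice of rank-order prizes under unknown noise \cite{DR} and for identical agents with an unknown cost function \cite{RW}. In spirit, our results are close to the robust optimality of linear contracts \cite{Car}, and to the optimality of proportional resource allocation within a class of single-price mechanisms \cite{JT}. Here a single price is a conclusion rather than an assumption.

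It is known since Hurwicz \cite{Hur} that, under suitable conditions, a mechanism cannot exclude competitive allocations from its pure equilibria. The argument starts from linear preferences and changes them without disturbing the equilibrium. This does not work directly for mixed equilibria, since randomization pins down the costs. Nor can one simply pass to a continuum of agents, since for every $N$ a contest may react sharply to a single output. We therefore construct the industry together with its equilibrium, as a fixed point. In Section \ref{sec:2} we describe the model and prove two lemmas. Section \ref{sec:3} contains the three theorems.

\section{Contest compensation schemes} \label{sec:2}
The budget $M>0$ is fixed and $N\ge 2$. For $x\in\mathbb R_+^N$ we put $|x|=x_1+\dots+x_N$, and $(y,x_{-i})$ is the vector $x$ with the $i$-th coordinate replaced by $y$.

(i) \emph{Industries}. A \emph{cost function} is a convex, non-decreasing, unbounded function $\mathbb R_+\to\mathbb R_+$ vanishing at zero. An \emph{industry} is a collection $\varphi=(\varphi_1,\dots,\varphi_N)$ of cost functions. Its \emph{aggregate cost}
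$$\Phi_\varphi(s)=\min\left\{\sum_{i=1}^N\varphi_i(x_i): |x|=s,\ x\ge 0\right\}$$
is again a cost function. For a cost function $\Phi$ define $s^*$ by $\Phi(s^*)=M$, and let $\hat s$ be the unique maximum point of $M\ln s-\Phi(s)$. Equivalently,
\begin{equation} \label{2.1}
\Phi'_-(\hat s)\le\mu\le\Phi'_+(\hat s),\qquad \mu=M/\hat s.
\end{equation}
Thus $\hat s$ is the supply at the piece rate $\mu$ that exhausts the budget, and $s^*$, $\hat s$ are the two benchmarks of \cite{RU}. From $\Phi(\hat s)\le\mu\hat s$ and $\Phi(s)\ge\mu(s-\hat s)$ we get
\begin{equation} \label{2.2}
\hat s\le s^*\le 2\hat s.
\end{equation}
In particular, both benchmarks are determined by the restriction of $\Phi$ to $[0,s^*]$.

Denote by $\mathscr P_N(\Phi,\kappa)$ the set of industries with $N$ agents such that
$$\Phi_\varphi=\Phi\ \textrm{ on }[0,s^*],\qquad \varphi_i(\kappa)>M,\quad i=1,\dots,N.$$
The second condition says that the agents are small: even the whole budget would not pay one of them for the output $\kappa$. For $\varphi_i(x)=c_ix^\alpha$, $\alpha>1$, the aggregate cost has the form $cs^\alpha$, and
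$$\frac{s^*}{\hat s}=\alpha^{1/\alpha},\qquad
\frac{\max_i\varphi_i^{-1}(M)}{s^*}=\left(\sum_{i=1}^N\left(\frac{\min_k c_k}{c_i}\right)^{1/(\alpha-1)}\right)^{-(\alpha-1)/\alpha}.$$
The hypothesis of \cite[Theorem 2]{RU} is exactly that the last quantity tends to zero.

(ii) \emph{Contests}. A \emph{contest} is a map $\Psi:\mathbb R_+^N\to\mathbb R_+^N$ such that $\sum_i\Psi_i\le M$, each $\Psi_i$ is non-decreasing in $x_i$ and non-increasing in $x_j$, $j\ne i$, and one of the following regularity conditions holds:
\begin{itemize}
\item[(a)] $\Psi$ is continuous;
\item[(b)] $\Psi$ is continuous outside the origin, and $\Psi_i(x)=M$ if $x_i$ is the only positive coordinate of $x$;
\item[(c)] for some $h>0$ the value $\Psi(x)$ depends only on $\lfloor x_1/h\rfloor,\dots,\lfloor x_N/h\rfloor$.
\end{itemize}
Condition (b) covers the rules $Mf_i(x_i)/\sum_jf_j(x_j)$ with continuous strictly increasing $f_i$, $f_i(0)=0$, and the convention $0/0=0$. These include (\ref{1.1}) and the Tullock contests $f_i(x)=x^r$. Condition (c) covers every monotone budget feasible rule, e.g., a rank-order tournament, once the outputs are recorded with some finite precision. If prizes are awarded by a lottery, $\Psi_i$ is the expected reward. A contest is \emph{anonymous} if a permutation of the outputs permutes the rewards in the same way.

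For a random vector $\xi\ge 0$ put
$$\rho_i(y)=\E\Psi_i(y,\xi_{-i}),\qquad u_i=\E\bigl(\Psi_i(\xi)-\varphi_i(\xi_i)\bigr).$$
We think of $\rho_i(y)$ as the \emph{offer} made to agent $i$ for the output $y$. The vector $\xi$ is a \emph{coarse correlated equilibrium} if
\begin{equation} \label{2.3}
u_i\ge\rho_i(y)-\varphi_i(y)
\end{equation}
for all $i$ and $y\ge 0$. It is a (mixed) \emph{Nash equilibrium} if, in addition, its components are independent. In a Nash equilibrium $\rho_i(\xi_i)-\varphi_i(\xi_i)=u_i\ge 0$ a.s. Hence
\begin{equation} \label{2.4}
\E\Psi_i(\xi)\ge\E\varphi_i(\xi_i),\qquad \varphi_i(\xi_i)\le M\quad\textrm{a.s.}
\end{equation}

(iii) \emph{Guaranteed production}. Let $\mathbf\Psi=(\Psi^N)_{N\ge 2}$ be a sequence of contests, one for each number of agents. Denote by $G_N(\mathbf\Psi,\Phi,\kappa)$ the infimum of $\E|\xi|$ over all industries in $\mathscr P_N(\Phi,\kappa)$ and all their Nash equilibria $\xi$ under $\Psi^N$. The asymptotic \emph{guarantee} and the asymptotic \emph{price of anarchy} are
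$$G(\mathbf\Psi,\Phi)=\lim_{\kappa\downarrow 0}\,\liminf_{N\to\infty}G_N(\mathbf\Psi,\Phi,\kappa),\qquad
\mathscr A(\mathbf\Psi,\Phi)=\frac{s^*}{G(\mathbf\Psi,\Phi)}.$$
The limit in $\kappa$ exists by monotonicity.

The following estimate extends the comparison with $\hat s$ in \cite{RU} to arbitrary convex costs. It is proved by the usual deviation argument; a related bound is given in \cite[Theorem 5.6]{Ana}.
\begin{proposition} \label{pr:1}
For any industry in $\mathscr P_N(\Phi,\kappa)$, every coarse correlated equilibrium of the proportional scheme satisfies $\E|\xi|\ge\hat s-\sqrt{2\kappa\hat s}$.
\end{proposition}
\begin{proof}
Put $\overline s=\E|\xi|$ and $t=\overline s/\hat s$. We may assume that $t<1$. Let $\hat x$ be a cheapest plan with $|\hat x|=\hat s$. Since $\Phi(\hat s)\le M$, we have $\hat x_i\le\kappa$, and $\rho_i(\hat x_i)\ge M\hat x_i/(\overline s+\kappa)$ by the Jensen inequality. Summing (\ref{2.3}) and using the Jensen inequality again, we get
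$$M-\Phi(\overline s)\ge\sum_{i=1}^Nu_i\ge\frac{M\hat s}{\overline s+\kappa}-\Phi(\hat s).$$
By (\ref{2.1}), $\Phi(\hat s)-\Phi(\overline s)\le M(1-t)$. Hence $1\le(2-t)(t+\kappa/\hat s)$, which gives $(1-t)^2\le 2\kappa/\hat s$.
\end{proof}

\begin{remark} \label{rem:1}
For a particular industry an anonymous contest can do better than $\hat s$. If the agents are identical, pay $M/N$ to everyone who meets a quota slightly below $s^*/N$. In the only equilibrium all agents meet it, and the output is almost $s^*$. The question is whether any part of this gain can be secured without knowing how the industry is divided.
\end{remark}

All industries in Section \ref{sec:3} are assembled from the same parts. Fix a large number $L$. A \emph{copy of the segment} $[t_0,t_1]$ of $\Phi$ \emph{with capacity} $q\ge 0$ is an agent with the cost function
\begin{equation} \label{2.5}
y\mapsto\frac{q}{t_1-t_0}\left[\Phi\left(t_0+(t_1-t_0)\frac{\min\{y,q\}}{q}\right)-\Phi(t_0)\right]+L(y-q)^+,
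\end{equation}
where the first term is zero for $q=0$. For $L\ge\Phi'_-(t_1)$ this function is convex in $y$. It is jointly continuous in $(q,y)$. By (\ref{2.4}), in a Nash equilibrium such an agent produces at most $q+M/L$.

Let $0<t<T$ and $L\ge\Phi'_-(T)$. If an industry consists of copies of $[0,t]$ with total capacity $t$ and copies of $[t,T]$ with total capacity $T-t$, then
\begin{equation} \label{2.6}
\Phi_\varphi=\Phi\quad\textrm{on }[0,T].
\end{equation}
Indeed, by the Jensen inequality, within their capacities the two groups produce an amount $z$ at the minimal costs $\Phi(z)$ and $\Phi(t+z)-\Phi(t)$ respectively. Output beyond capacity costs $L$ per unit. The marginal costs of these three sources are ordered, so it is optimal to use them one after another.

The capacities will be chosen by a fictitious player, in the manner of Arrow and Debreu \cite{AD}. The next lemma provides the required equilibrium.
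\begin{lemma} \label{lem:1}
Let $\Psi$ be a contest, $S_i=[a_i,b_i]$ with $0\le a_i<b_i$, and let $\Omega\subset\mathbb R^d$ be non-empty, compact and convex. Let the cost functions $\varphi_i(\omega,y)$ be jointly continuous in $\omega\in\Omega$ and $y$. Let $F\in\mathbb R^d$ be a continuous function of finitely many offers $\rho_j(y)$ with $y>0$. Then there exist $\omega\in\Omega$ and independent $\xi_i\in S_i$ such that $\omega$ maximizes the scalar product $\langle\cdot,F\rangle$ over $\Omega$, and (\ref{2.3}) holds with the costs $\varphi_i(\omega,\cdot)$ for all $i$ and $y\in S_i$.
\end{lemma}
\begin{proof}
Let agent $i$ choose a probability measure on $S_i$, and let an additional player choose $\omega$ and receive $\langle\omega,F\rangle$. In case (a), and in case (b) with some $a_i>0$, the payoffs are continuous in the weak topology and affine in the player's own strategy. The strategy sets are compact and convex, so an equilibrium exists by Glicksberg's fixed point theorem \cite{Gli}. In case (c) the same argument applies to the finite sets $\{a_i\}\cup(S_i\cap h\mathbb Z)$. Rounding $y\in S_i$ down to this set preserves the reward and does not raise the cost, so (\ref{2.3}) extends to $S_i$.

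It remains to consider case (b) with all $a_i=0$. Take equilibria for the sets $[\delta,b_i]$, and let $\delta\downarrow 0$ along a sequence on which the parameters, the laws of the outputs and the expected rewards converge. Denote the limits by $\omega$, the law of $\xi$, and $r_i$. The offers converge for each $y>0$. Hence $\omega$ is a maximizer, and
\begin{equation} \label{2.7}
r_i-\E\varphi_i(\omega,\xi_i)\ge\rho_i(y)-\varphi_i(\omega,y),\quad 0<y\le b_i.
\end{equation}
This extends to $y=0$ if $\rho_i(0)$ is replaced by
$$\rho_i(0+)=\E\bigl(\Psi_i(0,\xi_{-i})I_{\{\xi_{-i}\ne 0\}}\bigr)+M\Prob(\xi_{-i}=0)\ge\rho_i(0).$$
Put $p=\Prob(\xi=0)$ and $e_i=\E(\Psi_i(\xi)I_{\{\xi\ne 0\}})$. Integrating the extended inequality over the law of $\xi_i$, we get $r_i\ge e_i+Mp$. On the other hand, the function equal to $\sum_i\Psi_i$ outside the origin and to $M$ at the origin is upper semicontinuous, so $\sum_ir_i\le\sum_ie_i+Mp$. Since $N\ge 2$, it follows that $p=0$. Therefore $r_i=\E\Psi_i(\xi)$, and (\ref{2.3}) holds on $S_i$.
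\end{proof}

In an anonymous contest different agents may still receive different offers, because they have different rivals. The second lemma shows that most of the agents who often outproduce agent $j$ receive almost as good an offer as he does. It combines monotonicity with a standard change of measure estimate, which reflects the familiar fact that few independent players can be influential (cf.\ \cite{AS}).
\begin{lemma} \label{lem:2}
Let $\Psi$ be an anonymous contest, and let $\xi$ have independent components. Suppose that $\xi_j\le t$ a.s.\ and $\rho_j(y)>0$. Then for any set $H$ of at most $n$ agents, $j\notin H$,
\begin{equation} \label{2.8}
\sum_{i\in H}\Prob(\xi_i\ge t)\left(1-\frac{\rho_i(y)}{\rho_j(y)}\right)^+\le\sqrt{\frac n2\ln\frac{M}{\rho_j(y)}}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\rho_i(y)<\rho_j(y)$ for all $i\in H$. On the event $B_i=\{\xi_i\ge t\}$ we have
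$$\Psi_i(y,\xi_{-i})\ge\Psi_j(y,\xi_{-j}).$$
Indeed, both sides are rewards for the output $y$, and the lists of rival outputs differ only in that the first contains $\xi_j$ where the second contains $\xi_i\ge\xi_j$. Put $W=\Psi_j(y,\xi_{-j})/\rho_j(y)$. Then $\E W=1$ and $0\le W\le C$, where $C=M/\rho_j(y)$. Since $B_i$ is independent of $\xi_{-i}$,
$$\Prob(B_i)\rho_i(y)=\E\bigl(I_{B_i}\Psi_i(y,\xi_{-i})\bigr)\ge\rho_j(y)\E(WI_{B_i}).$$
So the left-hand side of (\ref{2.8}) is at most $\E(WZ)$, where $Z=\sum_{i\in H}(\Prob(B_i)-I_{B_i})$. The terms of $Z$ are independent and centered, and each lies in an interval of length $1$. Thus $\E e^{\lambda Z}\le e^{\lambda^2n/8}$ by Hoeffding's lemma \cite{Hoe}. By the Jensen inequality,
$$e^{\lambda\E(WZ)}\le\E(We^{\lambda Z})\le Ce^{\lambda^2n/8},\quad\lambda>0.$$
Hence $\E(WZ)\le\lambda^{-1}\ln C+\lambda n/8$, and the infimum over $\lambda$ gives (\ref{2.8}).
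\end{proof}

\section{The best guarantee in case of a large number of producers} \label{sec:3}
In the main theorem the contest is allowed to depend on $\Phi$, $\kappa$ and $N$.
\begin{theorem} \label{th:1}
Let $\Phi$ be a cost function and $\kappa,\eta>0$. There exists $N_0$, depending only on $\kappa/\hat s$ and $\eta$, with the following property. For every anonymous contest with $N\ge N_0$ agents, some industry in $\mathscr P_N(\Phi,\kappa)$ has a Nash equilibrium $\xi$ such that
$$\E|\xi|\le(1+\eta)\hat s.$$
\end{theorem}
Let us explain the idea. We cut the supply curve at $\hat s$ and give its two parts to \emph{cheap} and \emph{expensive} agents. The cheap agents cannot produce noticeably more than $\hat s$, and the expensive ones must be paid at least $\mu$ per unit. So a contest can beat $\hat s$ only by attracting expensive agents while paying the cheap ones less than $\mu$ per unit. We want the cheap agents to be able to claim the offers made to the expensive ones. By Lemma \ref{lem:2}, they can claim offers made to those who produce less than they do. We therefore let the expensive capacity climb a ladder of output levels, passing a level only if a good offer is made to an agent below it. The sizes of the cheap agents are adjusted at the same time, so that these offers are within their reach.

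\begin{proof}
Changing the units of money and output, we may assume that $M=\hat s=\mu=1$. Fix $\varepsilon\in(0,1/2]$ with $3\varepsilon\le\eta$. For a positive integer $n$ put $b=1/n$ and
\begin{equation} \label{3.1}
y_k=\varepsilon^3b(1+\varepsilon)^k,\qquad k_0=\min\{k:y_k\ge\varepsilon^2b\},\qquad K=\min\{k:y_k\ge 2b\}.
\end{equation}
The numbers $1\le k_0\le K$ depend only on $\varepsilon$, and
\begin{equation} \label{3.2}
y_K\le 3b,\qquad n\sum_{r=0}^{k_0-1}y_r\le 2\varepsilon,\qquad y_0\le\varepsilon y_k\quad\textrm{for }k\ge k_0.
\end{equation}
Take $n$ so large that
\begin{equation} \label{3.3}
4Kb\le\min\{\kappa,\varepsilon\},\qquad K^2\sqrt{3b\ln(1/y_0)}\le\varepsilon.
\end{equation}

(i) \emph{A family of industries.} Form disjoint \emph{classes} $J_0,\dots,J_K$ of $n$ agents each, and \emph{pools} $H_{k_0},\dots,H_K$, where $H_k$ has $\lceil 1/y_k\rceil$ agents. Let $N_0$ be the total number of these agents. For $N\ge N_0$ take
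$$L>\max\{\Phi'_-(2),\,1/y_0,\,N/\varepsilon\}.$$
The parameter is $\omega=(\theta,m)$, where $\theta=(\theta_0,\dots,\theta_{K-1})\in[0,1]^K$ and $m=(m_{k_0},\dots,m_K)$ is a probability vector. Put $\theta_K=0$.

Each member of $J_r$ is an expensive agent: a copy of $[1,2]$ with capacity
$$b\,\theta_0\cdots\theta_{r-1}(1-\theta_r).$$
The $\nu$-th member of $H_k$ is a cheap agent: a copy of $[0,1]$ with capacity
$$\min\{y_k,\,(m_k-(\nu-1)y_k)^+\}.$$
The remaining agents have capacity zero. The capacities of the expensive agents sum to $1$. Those in $H_k$ sum to $m_k$, and at most one of them lies strictly between $0$ and $y_k$. All capacities are at most $3b$, so $\varphi_i(4b)\ge Lb>1$. By (\ref{2.2}) and (\ref{2.6}), the industry belongs to $\mathscr P_N(\Phi,\kappa)$ for every $\omega$. By (\ref{2.1}), the marginal cost of a cheap agent is at most $1$ below his capacity, while
\begin{equation} \label{3.4}
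\varphi_i(y)\ge y\quad\textrm{if agent $i$ is expensive or has capacity zero.}
\end{equation}

(ii) \emph{The choice of an industry and an equilibrium.} For $0\le r<l\le K$ put
$$v_{r,l}=\max\left\{\frac{\rho_j(y_l)}{y_{l-1}}: j\in J_0\cup\dots\cup J_r\right\},$$
and for $0\le r<K$, $k_0\le k\le K$ put
$$D_r=\max_{r<l\le K}v_{r,l},\qquad P_k=\min_{0\le r<k}\ \max_{r<l\le k}v_{r,l}.$$
Apply Lemma \ref{lem:1} with $S_j=[0,y_r]$ for $j\in J_r$, with $S_i=[0,\kappa]$ for all other agents, and with the objective
$$\langle\omega,F\rangle=\sum_{r=0}^{K-1}\theta_r(D_r-1)+\sum_{k=k_0}^Km_kP_k.$$
We obtain $\omega$ and $\xi$ such that
\begin{equation} \label{3.5}
D_r>1\ \Rightarrow\ \theta_r=1,\qquad D_r<1\ \Rightarrow\ \theta_r=0,\qquad m_k>0\ \Rightarrow\ P_k=\max_{k'}P_{k'}.
\end{equation}

Let us check that $\xi$ is a Nash equilibrium of the unrestricted game. Since $0\in S_i$, we have $u_i\ge 0$. So it is enough to show that $\rho_i(y)\le\varphi_i(y)$ for $y\notin S_i$. Outputs above $\kappa$ cost more than the budget. Now let $j\in J_r$ and $y>y_r$. If $y>y_K$, then $\varphi_j(y)\ge Lb>1$. Otherwise $r<K$, and $y\in(y_{l-1},y_l]$ for some $r<l\le K$. If $\theta_r=1$, then agent $j$ has capacity zero and $\varphi_j(y)>Ly_0>1$. If $\theta_r<1$, then $D_r\le 1$ by (\ref{3.5}), and
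$$\rho_j(y)\le\rho_j(y_l)\le y_{l-1}<y\le\varphi_j(y).$$

(iii) \emph{The level reached by the expensive agents.} Let $r^*$ be the first index with $D_{r^*}<1$, and let $r^*=K$ if there is none. Then $\theta_{r^*}=0$, and the classes $J_r$, $r>r^*$, have capacity zero.

Suppose that $r^*<k_0$. By (\ref{3.2}), the classes $J_r$, $r<k_0$, together produce at most $2\varepsilon$. All other agents have total capacity $1$, and each of them exceeds his capacity by at most $1/L$. Hence $|\xi|\le 1+2\varepsilon+N/L\le 1+3\varepsilon$, as required.

From now on let $r^*\ge k_0$. For each $r<r^*$ we have $D_r\ge 1$, so $v_{r,l}\ge 1$ for some $l>r$. Here $l\le r^*$, since otherwise $r^*<K$ and $D_{r^*}\ge v_{r^*,l}\ge v_{r,l}\ge 1$. Thus $P_{r^*}\ge 1$, and by (\ref{3.5})
\begin{equation} \label{3.6}
P_k\ge 1\quad\textrm{whenever }m_k>0.
\end{equation}

(iv) \emph{The rewards of the cheap agents.} Fix $k$ with $m_k>0$, and let $H_k'$ be the set of members of $H_k$ with capacity exactly $y_k$. It has at most $m_k/y_k$ elements. By (\ref{3.6}), for each $r<k$ we can choose an agent $j=j(r)$ from the classes $J_0,\dots,J_r$ and an index $l=l(r)$ such that
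$$\xi_j\le y_r,\qquad r<l\le k,\qquad\rho_j(y_l)\ge y_{l-1}\ge y_0.$$
For $i\in H_k'$ put $d_{i,r}=(1-\rho_i(y_l)/\rho_j(y_l))^+$. Lemma \ref{lem:2} gives
\begin{equation} \label{3.7}
y_k\sum_{i\in H_k'}d_{i,r}\Prob(\xi_i\ge y_r)\le y_k\sqrt{\frac{\ln(1/y_0)}{2y_k}}\le\frac{\varepsilon}{K^2},
\end{equation}
where we used (\ref{3.2}) and (\ref{3.3}). Also,
\begin{equation} \label{3.8}
\rho_i(y_l)\ge(1-d_{i,r})y_{l-1}\ge y_l-(\varepsilon+d_{i,r})y_k.
\end{equation}

The function $\pi_i(y)=y-\varphi_i(y)$ is non-decreasing on $[0,y_k]$ and decreasing after $y_k$. So for $\zeta_i=\min\{\xi_i,y_k\}$ we have $\pi_i(\zeta_i)\ge\pi_i(\xi_i)$. If $\zeta_i\in(y_r,y_{r+1}]$ with $0\le r<k$, then $\zeta_i\le y_{l(r)}\le y_k$, and (\ref{2.3}), (\ref{3.8}) imply
$$u_i\ge\pi_i(y_{l(r)})-(\varepsilon+d_{i,r})y_k\ge\pi_i(\xi_i)-(\varepsilon+d_{i,r})y_k.$$
If $\zeta_i\le y_0$, then $u_i\ge 0\ge\pi_i(\xi_i)-\varepsilon y_k$ by (\ref{3.2}). Thus, in all cases
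$$u_i\ge\xi_i-\varphi_i(\xi_i)-\varepsilon y_k-y_k\sum_{r=0}^{k-1}d_{i,r}I_{\{\xi_i\ge y_r\}}.$$
Take expectations, recall that $\E\Psi_i(\xi)=u_i+\E\varphi_i(\xi_i)$, and sum over $H_k'$. By (\ref{3.7}),
\begin{equation} \label{3.9}
\sum_{i\in H_k'}\E\xi_i\le\sum_{i\in H_k'}\E\Psi_i(\xi)+\varepsilon m_k+\frac{\varepsilon}{K}.
\end{equation}

There are at most $K$ pools, so the error terms in (\ref{3.9}) sum to at most $2\varepsilon$. Expensive agents and agents of capacity zero satisfy $\E\xi_i\le\E\Psi_i(\xi)$ by (\ref{2.4}) and (\ref{3.4}). At most one agent in each pool remains, and together these agents produce at most $4Kb\le\varepsilon$. Consequently,
$$\E|\xi|\le\sum_{i=1}^N\E\Psi_i(\xi)+3\varepsilon\le 1+3\varepsilon.\qedhere$$
\end{proof}

Together with Proposition \ref{pr:1}, this solves the maxmin problem.
\begin{corollary} \label{cor:1}
For every cost function $\Phi$ the maximum of $G(\mathbf\Psi,\Phi)$ over all sequences of anonymous contests equals $\hat s$, and it is attained by the proportional scheme. In particular, for the aggregate cost $\Phi(s)=cs^\alpha$, $\alpha\ge 1$, the minimum of $\mathscr A(\mathbf\Psi,\Phi)$ over such sequences equals $\alpha^{1/\alpha}$.
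\end{corollary}
For $\alpha=e$ we obtain the loss $1-e^{-1/e}\approx 31\%$ from \cite{RU}. No anonymous contest avoids it over all industries with this aggregate cost.

\begin{remark} \label{rem:2}
The kinks of the functions (\ref{2.5}) are not essential. Let $g$ be a smooth probability density supported in $(0,\tau)$, and replace each $\varphi_i$ in step (i) by
$$\widetilde\varphi_i(y)=\int\bigl(\varphi_i(y+t)-\varphi_i(t)\bigr)g(t)\,dt+\tau y^2.$$
These functions are smooth, strictly increasing and strictly convex, they depend continuously on $\omega$, and $\varphi_i\le\widetilde\varphi_i\le\varphi_i+\tau(L+y^2)$. An upper bound for the costs enters the equilibrium analysis only in step (iv), where the error grows by at most $N\tau(L+\kappa^2)$. Since $\tau$ is chosen last, the unfavourable industry can be taken to satisfy the assumptions of \cite{RU}, with an aggregate cost arbitrarily close to $\Phi$ on $[0,s^*]$. Its individual costs are still not power functions. We do not claim that $\alpha^{1/\alpha}$ is optimal for a manager who knows that every single agent has a cost of the form $c_ix^\alpha$.
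\end{remark}

The proportional scheme is optimal for all $\Phi$ at once. We now show that this property determines the rewards, in the limit, on all profiles of small outputs that leave room for entry.
\begin{theorem} \label{th:2}
Let $\mathbf\Psi$ be a sequence of anonymous contests such that $G(\mathbf\Psi,\Phi)=\hat s$ for every piecewise linear cost function $\Phi$. Then for any $s,\eta>0$ and $\gamma\in(0,1)$ there exist $\kappa>0$ and $N_0$ such that
$$\sum_{i=1}^N\left|\Psi_i^N(x)-M\frac{x_i}{|x|}\right|\le\eta M$$
whenever $N\ge N_0$, $x\in[0,\kappa]^N$, $|x|=s$, and at least $\gamma N$ coordinates of $x$ are zero.
\end{theorem}
\begin{proof}
We may assume that $M=s=1$. Take $\delta\in(0,1/6)$ with $16\delta\le\gamma\eta$, and put $c=1/(1+\delta)$. Let $\Phi$ vanish on $[0,1]$, have slope $c$ on $[1,1+\delta]$, and have slope $c/\delta^2$ afterwards. Then
$$\hat s=1+\delta,\qquad s^*=1+\delta+\delta^2.$$
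By assumption, there are $\kappa\in(0,\delta^2]$ and $N_0$ such that
\begin{equation} \label{3.10}
G_N(\mathbf\Psi,\Phi,2\kappa)\ge 1+\delta-\delta^2,\quad N\ge N_0.
\end{equation}

(i) \emph{An industry that tests one reward.} Take $N$ and $x$ as in the statement, write $\Psi=\Psi^N$, and fix $i$ with $x_i\ge 2\delta/(\gamma N)$. For $n=\lceil(\delta+2\delta^2)/x_i\rceil$ we have
\begin{equation} \label{3.11}
\delta+2\delta^2\le nx_i\le\delta+3\delta^2\le 2\delta.
\end{equation}
Hence $n\le\gamma N$, and we can choose a set $J$ of $n$ agents with zero coordinates. Make them copies of $[1,s^*]$ with capacity $(\delta+\delta^2)/n\le\kappa$. Make every other agent $k$ a copy of $[0,1]$ with capacity $x_k$, so that $\varphi_k(y)=L(y-x_k)^+$. Take $L>\max\{1/\kappa,N/\delta^2\}$. By (\ref{2.6}), this industry belongs to $\mathscr P_N(\Phi,2\kappa)$.

Apply Lemma \ref{lem:1} with a one-point set $\Omega$ and $S_k=[x_k,2\kappa]$ for all $k$. The output $x_k$ is free, and smaller outputs bring no larger reward. Outputs above $2\kappa$ cost more than the budget. So we get a Nash equilibrium $\xi\ge x$.

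(ii) \emph{The estimate of the reward.} The agents outside $J$ produce at most $1+N/L\le 1+\delta^2$. By (\ref{3.10}), some $j\in J$ has $\E\xi_j\ge(\delta-2\delta^2)/n$. Since $\varphi_j(y)\ge cy$, it follows from (\ref{2.4}) and (\ref{3.11}) that
$$\E\Psi_j(\xi)\ge c\,\frac{\delta-2\delta^2}{n}\ge\frac{1-2\delta}{(1+\delta)(1+3\delta)}\,x_i\ge(1-6\delta)x_i.$$
On the other hand, $\xi_j\le(\delta+\delta^2)/n+1/L\le x_i$ a.s., and therefore
$$\Psi_j(\xi)\le\Psi_j(x_i,x_{-j})\le\Psi_i(x).$$
To see the last inequality, lower the output of agent $i$ to zero and interchange the names of $i$ and $j$. Thus $\Psi_i(x)\ge(1-6\delta)x_i$.

The coordinates smaller than $2\delta/(\gamma N)$ sum to at most $2\delta/\gamma$. Hence
$$\sum_{i=1}^N(x_i-\Psi_i(x))^+\le 6\delta+2\delta/\gamma\le 8\delta/\gamma.$$
Since $\sum_i\Psi_i(x)\le 1=|x|$, we conclude that $\sum_i|\Psi_i(x)-x_i|\le 16\delta/\gamma\le\eta$.
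\end{proof}

If adding idle agents does not change the rewards, the condition on zero coordinates is no restriction. For instance, profiles with equally many outputs $y$ and $2y$ show that a Tullock contest with exponent $r\ne 1$ guarantees strictly less than the proportional scheme for some $\Phi$. By Theorem \ref{th:1}, it never guarantees more.

We turn to contests that may favour some agents. Lemma \ref{lem:2} is no longer available, and we do not know whether Theorem \ref{th:1} remains true for all $\Phi$. It does remain true for a family of aggregate costs on which $s^*/\hat s$ approaches its largest value $2$. Following the idea of \cite{Hur} (see also \cite{Ana}), we start from linear costs. The new step is to extract a suitable deterministic profile from a mixed equilibrium. For this we use the Harris inequality \cite{Har,EPW}: if several events are increasing in the same independent real random variables, then the probability of their intersection is at least the product of their probabilities.
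\begin{theorem} \label{th:3}
Let $\Phi(s)=c(s-w)^+$, where $c,w>0$ and $cw>M$, so that $\hat s=w$ and $s^*=w+M/c$. For any $\kappa,\eta>0$ there exists $N_0$ such that for every contest with $N\ge N_0$ agents, anonymous or not, some industry in $\mathscr P_N(\Phi,\kappa)$ has a Nash equilibrium with $\E|\xi|\le(1+\eta)\hat s$. Consequently,
\begin{equation} \label{3.12}
\min_{\mathbf\Psi}\,\sup_\Phi\,\mathscr A(\mathbf\Psi,\Phi)=2,
\end{equation}
where the supremum is over all cost functions, and the minimum, taken over all sequences of contests, is attained by the proportional scheme.
\end{theorem}
\begin{proof}
We may assume that $M=c=1$ and $w>1$. Take $\varepsilon\in(0,1/2]$ with $(1+\varepsilon)^4\le w$ and $2\varepsilon\le\eta$. Define $b=1/n$, $y_k$ and $K$ as in (\ref{3.1}), and put
$$\lambda=(1+\varepsilon)^{-3},\qquad\beta=\left(\frac{\varepsilon}{1+\varepsilon}\right)^K.$$
Choose $n$ so large that $4b\le\kappa$ and $3b/\varepsilon^2\le\beta/2$.

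(i) \emph{An auxiliary game.} Let all $N$ agents have the cost $\lambda y$ and choose outputs from the finite set $\{0,y_0,\dots,y_K\}$. Let $\chi$ be a mixed Nash equilibrium of this game, with expected payoffs $U_i\ge 0$. The budget constraint gives $\sum_iU_i+\lambda\E|\chi|\le 1$. Hence $\E|\chi|\le(1+\varepsilon)^3$, and the variance of $|\chi|$ is at most $y_K\E|\chi|\le 3b(1+\varepsilon)^3$. By the Chebyshev inequality,
\begin{equation} \label{3.13}
\Prob(|\chi|>w)\le 3b/\varepsilon^2\le\beta/2.
\end{equation}
If $N\ge 2/(\varepsilon\lambda y_0)$, then at least $N/2$ agents have $U_i\le\varepsilon\lambda y_0$. For such an agent and $1\le k\le K$,
$$\E\Psi_i(y_k,\chi_{-i})\le\lambda y_k+U_i\le(1+\varepsilon)\lambda y_k=\frac{y_{k-1}}{1+\varepsilon}.$$
By the Markov inequality, the event $\{\Psi_i(y_k,\chi_{-i})\le y_{k-1}\}$ has probability at least $\varepsilon/(1+\varepsilon)$. These $K$ events are increasing in $\chi$, because the contest is monotone. By the Harris inequality and (\ref{3.13}), with probability at least $\beta/2$ all of them occur and $|\chi|\le w$. Averaging over the agents, we find a realization $x$ of $\chi$ such that $|x|\le w$ and at least $\beta N/4$ agents $j$ satisfy
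\begin{equation} \label{3.14}
\Psi_j(y_k,x_{-j})\le y_{k-1},\quad k=1,\dots,K.
\end{equation}

(ii) \emph{The industry.} At most $w/y_0$ coordinates of $x$ are positive. So, if also $\beta N/4\ge w/y_0+n+\lceil w/b\rceil$, there is a set $J$ of $n$ agents with $x_j=0$ satisfying (\ref{3.14}). Moreover, we can raise some zero coordinates outside $J$, each to at most $b$, so that $|x|=w$. By monotonicity, (\ref{3.14}) remains true for $j\in J$.

Make the members of $J$ copies of $[w,w+1]$ with capacity $b$, and make each $i\notin J$ a copy of $[0,w]$ with capacity $x_i\le 3b$. For $L>\max\{1/b,N/\varepsilon\}$ this industry belongs to $\mathscr P_N(\Phi,\kappa)$. Apply Lemma \ref{lem:1} with a one-point set $\Omega$, with $S_j=[0,y_0]$ for $j\in J$, and with $S_i=[x_i,\kappa]$ otherwise. As in the proof of Theorem \ref{th:2}, the restrictions do not bind for $i\notin J$. Let $j\in J$. Since $\xi\ge x$, for $y\in(y_{k-1},y_k]$, $1\le k\le K$, we get from (\ref{3.14}) that $\rho_j(y)\le y_{k-1}\le\varphi_j(y)$. Outputs above $y_K$ cost him more than the budget. Hence $\xi$ is a Nash equilibrium, and
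$$|\xi|\le w+N/L+ny_0\le w+2\varepsilon\le(1+\eta)w.$$

Thus $\mathscr A(\mathbf\Psi,\Phi)\ge 1+1/w$ for every sequence of contests, and $w>1$ is arbitrary. For the proportional scheme $\mathscr A(\mathbf\Psi,\Phi)\le 2$ for all $\Phi$, by Proposition \ref{pr:1} and (\ref{2.2}). This proves (\ref{3.12}).
\end{proof}

\begin{remark} \label{rem:3}
The upper bounds concern the worst equilibrium of a monotone rule, and the unfavourable industry depends on the rule. They do not cover a manager who can select the equilibrium, who collects cost reports as in \cite{AGN}, or who draws and announces a random rule after the industry is fixed.
\end{remark}

\begin{remark} \label{rem:4}
In \cite{RU} the use of equilibria is justified by no-regret learning, which does not require the agents to know each other's costs. The equilibrium notion associated with such learning is the coarse correlated one. Proposition \ref{pr:1} covers all coarse correlated equilibria, while the equilibria constructed in this section are Nash. Hence Corollary \ref{cor:1}, Theorem \ref{th:2} and the equality (\ref{3.12}) remain true if the guarantee is defined through coarse correlated equilibria.
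\end{remark}

\end{document}
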